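# Logarithmic Optimal Tolerance in Sampled-Data Distributed Coordination with Measured Gradients and Uncertain Input Nonlinearities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how small the tolerance can be made in a sampled version of Namba's robust distributed sub-optimal coordination problem. The agents are linear and of dimension at least two, with $A\ne0$, a full-row-rank input matrix, and time-varying input nonlinearities of slope in $[\alpha,\beta]$. As in Namba's protocol, gradients are read only at the physical states. We consider all deterministic protocols that read their sensors with period $h$ and recover from an unannounced change of the objectives. For objectives with condition number $\kappa$ and optimizer satisfying $\|Ax^\star\|\le D$, the best worst-case tolerance is

$$(1+o(1))\,\frac{hD\ln\kappa}{2\ln\frac{\beta+\alpha}{\beta-\alpha}}$$

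as $\kappa\to\infty$ with $h\ln^2\kappa$ sufficiently small. The lower bound covers centralized nonlinear protocols. It is matched by a linear periodic distributed protocol in which each agent coasts before it measures. In contrast, a protocol that drives the time average of the summed gradient readings to zero has tolerance at least of order $D\min\{1/\|A\|,h\sqrt\kappa\}$. The same holds for Namba's continuous-time protocol under every gain that keeps it uniformly bounded and uniformly ultimately bounded, with $1/h$ replaced by a bandwidth determined by the gain.

## 1. Introduction

In distributed optimal coordination, dynamical agents must agree on the minimizer $x^\star$ of a sum of local objectives. Some designs run an optimization algorithm on a model of the objectives and track its output [2]. Others use only the gradients measured at the current physical states [3, 4, 5].

Namba [1] proposed a protocol of the second kind for linear agents with uncertain, time-varying input nonlinearities. He gave matrix inequalities under which the agents end up within some tolerance $\epsilon$ of $x^\star$. The certified tolerance in his example is about $2.7\times10^4$, and he left its improvement open. We ask how far any protocol can go.

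Two features of the model interact. An agent must apply a nonzero input to stay near $x^\star$ against the drift $Ax^\star$, so its position fluctuates, and the fluctuation can keep it out of a narrow valley of the objective. On the other hand, the uncertainty vanishes at zero input. An agent can therefore reach a chosen point very accurately by *coasting*, that is, by starting upstream and following its free motion. The optimal tolerance turns out to be the length of the coast needed to see into the valley.

**Contribution:** Some limit on reaction speed is needed for a positive lower bound, and we take it to be a sampling period $h$. Let $\delta=(\beta-\alpha)/(\beta+\alpha)$. Under the assumptions of Section 2, we prove the following.

- For large $\kappa$ and small $h\ln^2\kappa$, the best tolerance $\epsilon^\star$ of deterministic sampled protocols that recover from a change of objectives satisfies
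$$-C\ln\ln\kappa\le\frac{\epsilon^\star}{hD}-\frac{\ln\kappa}{2\ln(1/\delta)}\le C,$$
where $C$ depends only on the agent model and the graph (Theorems 1–3).
- The upper bound is achieved by a distributed protocol with a common clock that communicates only physical states (Theorem 2).
- Integrating every gradient reading replaces $\ln\kappa$ by at least order $\sqrt\kappa$, until the tolerance reaches $D/(4\|A\|)$. A bound of the same form holds for the continuous-time protocol of [1] whenever its closed loop has the boundedness properties certified there (Theorem 4).

**Comparison with Existing Results:** The results of [1, 3, 4, 5] are sufficient conditions for stability or tracking. Lower bounds on the accuracy of deterministic sampled controllers are known when the target is given; see [6] for a recent example. We know of no earlier bound for the case where the target must be inferred from measured gradients through an uncertain actuator.

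Several ingredients are borrowed. The quantity $\ln(1/\delta)$ is the zero-error control capacity of Ranade and Sahai [7], and identity (7) below is the one-step argument behind it. The effect of evaluating a gradient at a shifted point is studied by Devolder, Glineur and Nesterov [8], and Lemma 3 is a networked estimate of that type. Changing an objective where it has not been queried is the resisting-oracle method [9]. Our optimizer is a discretization of the proportional-integral dynamics used in [1, 10]. Periodically switching the input off appears, for another purpose, in act-and-wait control [11]. What is new is that accurate gradient readings cost physical excursion, at a rate that we determine to leading order.

**Notations:** The symbol $\|\cdot\|$ denotes the Euclidean norm and its induced matrix norm. We write $t_+=\max\{t,0\}$ and $x[k]=x(kh)$. The all-one vector in $\mathbb R^N$ is $\mathbf 1$. A network variable without an agent index is the stacked vector.

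## 2. Problem Formulation

### 2.1 Multi-Agent Systems

There are $N\ge2$ agents
$$\dot x_i=Ax_i+B_0\phi_i(u_i,t),\qquad x_i\in\mathbb R^n,\ u_i\in\mathbb R^m. \tag{1}$$

**Assumption 1.** We have $n\ge2$ and $A\neq0$, and $B_0$ has full row rank.

**Assumption 2.** The $j$-th component of $\phi_i(u,t)$ depends only on the $j$-th component of $u$ and, measurably, on $t$. It vanishes at zero, and its difference quotients lie in $[\alpha,\beta]$, where $0<\alpha<\beta$.

Such nonlinearities are called *admissible*. Throughout,
$$a=\|A\|,\qquad F=e^{Ah},\qquad \bar b=\frac{\alpha+\beta}2,\qquad \delta=\frac{\beta-\alpha}{\beta+\alpha}.$$

### 2.2 Local Objective Function

Let $\mathcal F_{\mu,\ell}$ be the class of $\mu$-strongly convex functions on $\mathbb R^n$ with $\ell$-Lipschitz gradient, and let $\kappa=\ell/\mu$. Fix $D>0$.

**Assumption 3.** Each $f_i$ belongs to $\mathcal F_{\mu,\ell}$, and the minimizer $x^\star$ of $\sum_if_i$ satisfies $\|Ax^\star\|\le D$. The objectives are accessible only through the readings $\nabla f_i(x_i)$ at the physical states.

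Such objectives are also called *admissible*.

### 2.3 The Optimal Tolerance

A *sampled protocol* reads $x_i[k]$ and $\nabla f_i(x_i[k])$ for all $i$ at each time $kh$. It then chooses bounded measurable inputs on $[kh,(k+1)h)$ as a deterministic function of all readings so far. It may be centralized, nonlinear and time-varying, and its gain and memory are unrestricted.

A protocol *achieves the tolerance $\epsilon$* if
$$\limsup_{t\to\infty}\|x(t)-\mathbf 1\otimes x^\star\|\le\epsilon \tag{2}$$
for all initial states, admissible nonlinearities and admissible objectives. We require this even if other admissible objectives were in force up to some finite time unknown to the protocol.

**Problem 1.** Find the infimum $\epsilon^\star$ of the tolerances achieved by sampled protocols.

**Remark 1.** The last requirement excludes protocols that locate $x^\star$ during a transient and then ignore their gradient sensors. It is automatic for a time-invariant protocol whose guarantee holds from every reachable internal state, as the guarantee of [1, Theorem 1] does.

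## 3. Local Protocol with Communication

### 3.1 Information Exchange Model

**Assumption 4.** The communication graph $\mathcal G$ is fixed, undirected and connected.

Its weights are $a_{ij}$, and its Laplacian $L$ has eigenvalues $0=\lambda_1<\lambda_2\le\dots\le\lambda_N$. We set $\Gamma=\max\{\kappa,\lambda_N/\lambda_2\}$. Assumptions 1–4 are in force from now on.

The continuous-time protocol of [1] is
$$\begin{aligned}
u_i&=K_1x_i+K_2v_i+K_3\zeta_i+K_4\eta_i, & \dot v_i&=\textstyle\sum_ja_{ij}(x_j-x_i),\\
\dot\zeta_i&=\textstyle\sum_ja_{ij}(x_j-x_i)+v_i-\nabla f_i(x_i), & \dot\eta_i&=x_i-\zeta_i,
\end{aligned}\tag{3}$$
with $\sum_iv_i(0)=0$.

### 3.2 Distributed Dynamic Protocol

We keep the $(v,\zeta)$ dynamics of (3), but feed them only with readings taken at the end of a coast.

Fix an integer $M\ge1$ and let $P=2MN$. *Epoch* $\nu\ge0$ consists of the indices $k=\nu P+1,\dots,(\nu+1)P$. In this epoch, agent $i$ holds an estimate $\zeta_i^\nu$ of the optimizer and takes its reading at the index $k_i^\nu=\nu P+2Mi$. Its reference is
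$$r_i[k]=F^{-j_i(k)}\zeta_i^\nu,\qquad j_i(k)=\big(M-|k-k_i^\nu+M|\big)_+ . \tag{4}$$
We also set $j_i(0)=0$ and $r_i[0]=\zeta_i^0$. The reference thus moves upstream for $M$ steps and returns to $\zeta_i^\nu$ along the free motion. The agents do this one at a time.

Let $J\in\mathbb R^{m\times n}$ select $n$ linearly independent columns of $B_0$, and put $B_1=B_0J$. The input is
$$u_i(t)=\frac1{\bar bh}JB_1^{-1}\big(r_i[k+1]-Fx_i[k]\big),\qquad kh\le t<(k+1)h. \tag{5}$$

Agent $i$ records $y_i^\nu=x_i[k_i^\nu]$ and $\nabla f_i(y_i^\nu)$, and its neighbors record $y_i^\nu$. At the end of the epoch, with $\tau=1/60$ and $\sum_iv_i^0=0$, it updates
$$\begin{aligned}
v_i^{\nu+1}&=v_i^\nu+\frac{\tau}{\lambda_N}\sum_ja_{ij}(y_j^\nu-y_i^\nu),\\
\zeta_i^{\nu+1}&=\zeta_i^\nu+\tau\Big(\frac1{\lambda_N}\sum_ja_{ij}(y_j^\nu-y_i^\nu)+v_i^\nu-\frac1\ell\nabla f_i(y_i^\nu)\Big).
\end{aligned}\tag{6}$$

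This protocol is linear in the readings and periodic in time. It needs a common clock and a numbering of the agents, but not the value of $D$.

## 4. Optimality and Convergence Analysis

### 4.1 Optimality Analysis

We first show that changing an objective inside a slab of half-width $w$ can move its minimizer by order $w\sqrt\kappa$.

**Lemma 1.** *Let $\kappa\ge3$, $z\in\mathbb R^n$ and $w>0$, and let $p,q$ be orthonormal. There are $f^0,f^1\in\mathcal F_{\mu,\ell}$, with minimizers $z$ and $z+w\sqrt{\kappa/48}\,q$, such that $\nabla f^0(x)=\nabla f^1(x)$ whenever $|p^{\mathsf T}(x-z)|\ge w$.*

*Proof.* Put
$$H=\tfrac{2\ell}3pp^{\mathsf T}+2\mu(I-pp^{\mathsf T}),\qquad c=w\sqrt{2\ell/3},\qquad \xi=H^{1/2}(x-z)/c .$$
Since $\kappa\ge3$, we have $2\mu I\preceq H\preceq\frac{2\ell}3I$. Define
$$f^0=\tfrac{c^2}2\|\xi\|^2,\qquad f^1=f^0+c^2\,\Psi\big(\xi-\tfrac34q\big),\qquad \Psi(y)=-\tfrac12\int_{\|y\|}^\infty\min\{t,(1-t)_+\}\,dt .$$

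The map $\nabla\Psi(y)=\frac12\min\{\|y\|,(1-\|y\|)_+\}\,y/\|y\|$ is $\frac12$-Lipschitz, because its radial derivative is $0$ or $\pm\frac12$ and its tangential derivative lies in $[0,\frac12]$. Hence $\frac12H\preceq\nabla^2f^1\preceq\frac32H$ almost everywhere, and both functions belong to $\mathcal F_{\mu,\ell}$.

At $\xi=q/4$ we have $\xi+\nabla\Psi(\xi-\frac34q)=0$. So $f^1$ is minimized at
$$x=z+\frac{c}{4\sqrt{2\mu}}\,q=z+w\sqrt{\kappa/48}\,q .$$
Finally, $p^{\mathsf T}\xi=p^{\mathsf T}(x-z)/w$. If this has modulus at least one, then $\|\xi-\frac34q\|\ge1$ and the gradient of the added term vanishes. ∎

Our sampled lower bounds use only the linear gains $\phi_i(u,t)=b_i[k]u$ on $[kh,(k+1)h)$, with $b_i[k]\in[\alpha,\beta]$. Consider one agent at the state $x$, with its input on the coming interval fixed. Its next state has the form $x^+(b)=Fx+b\gamma$, where the vector $\gamma$ does not depend on $b$. Therefore
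$$Fx=\frac{\beta x^+(\alpha)-\alpha x^+(\beta)}{\beta-\alpha}.$$
For every affine function $s:\mathbb R^n\to\mathbb R$, this gives
$$\max_{b\in\{\alpha,\beta\}}|s(x^+(b))|\ge\delta\,|s(Fx)|. \tag{7}$$

The next lemma shows that an agent cannot force its way into a thin slab without first making an excursion.

**Lemma 2.** *Let $M\ge1$ be an integer with $\vartheta:=ahM\le1/10$. Let $z$ satisfy $\|Az\|=(1-2\vartheta)D$, and put*
$$p=\frac{Az}{\|Az\|},\qquad \epsilon_0=hD\Big(M(1-5\vartheta)-\frac14\Big),\qquad \Omega=\{x:\|x-z\|<\epsilon_0\}.$$
*There is a rule for choosing an agent's gain $b[k]$ from its state $x[k]$ and its input on $[kh,(k+1)h)$ such that, whenever $x[k-M],\dots,x[k]\in\Omega$,*
$$|p^{\mathsf T}(x[k]-z)|\ge\tfrac14hD\delta^M .$$

*Proof.* For $0\le j\le M$, define
$$s_j(x)=p^{\mathsf T}(F^jx-z),\qquad w_j=\tfrac14hD\delta^{M-j},\qquad S_j=\{x\in\Omega:|s_j(x)|<w_j\}.$$
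Note that $a\epsilon_0\le\vartheta D$. For $x\in\Omega$ and $0\le t\le Mh$, we have
$$\begin{aligned}
p^{\mathsf T}e^{At}Ax&=\|Az\|+p^{\mathsf T}(e^{At}-I)Az+p^{\mathsf T}e^{At}A(x-z)\\
&\ge(1-2\vartheta)D-(e^\vartheta-1)D-e^\vartheta\vartheta D\ \ge\ (1-5\vartheta)D .
\end{aligned}$$
Integrating in $t$ gives, on $\Omega$ and for $j<M$,
$$s_{j+1}-s_j\ge(1-5\vartheta)hD\ge hD/2 .$$
Since $w_j\le hD/4$, the open sets $S_j$ are pairwise disjoint. Moreover $S_M$ is empty, because on $\Omega$
$$s_M>-\epsilon_0+M(1-5\vartheta)hD=w_M .$$

The rule is to choose $b\in[\alpha,\beta]$ with $x^+(b)\notin S_0\cup\dots\cup S_{M-1}$ if such a $b$ exists, and $b=\alpha$ otherwise.

Suppose that under this rule $x[k']\in S_j$ for some $j<M$. Then the whole segment $x^+([\alpha,\beta])$ issued from $x[k'-1]$ lies in the union. The segment is connected and meets $S_j$, so it lies in $S_j$. By (7),
$$|s_{j+1}(x[k'-1])|=|s_j(Fx[k'-1])|<w_j/\delta=w_{j+1}.$$
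Hence $x[k'-1]\in S_{j+1}$, provided that $x[k'-1]\in\Omega$.

If $x[k]$ were in $S_0$, then $M$ applications of this step would put $x[k-M]$ in the empty set $S_M$. ∎

**Theorem 1.** *Let $M\ge1$ be an integer with $ahM\le1/10$ and $\sqrt\kappa\,\delta^M\ge56M$. Then*
$$\epsilon^\star\ge hD\Big(M-5ahM^2-\frac14\Big).$$

*Proof.* Since $A\ne0$, we can choose $z$, $p$, $\epsilon_0$ and $\Omega$ as in Lemma 2. The claim is $\epsilon^\star\ge\epsilon_0$. Suppose that some sampled protocol achieves a tolerance $\epsilon<\epsilon_0$.

Since $n\ge2$, there is a unit vector $q\perp p$. Put $\rho=2MhD$ and $w=\rho\sqrt{48/\kappa}$. The hypothesis gives $\kappa\ge3$ and, because $8\sqrt{48}<56$, also $w\le\frac14hD\delta^M$. Lemma 1 supplies $f^0$ and $f^1$ with minimizers $z$ and $z+\rho q$. Giving either function to all agents is admissible, since
$$\|A(z+\rho q)\|\le(1-2\vartheta)D+a\rho=D .$$

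In a first experiment, let $f_i=f^0$ for all $i$, and apply the rule of Lemma 2 to every agent. The protocol is deterministic, so this produces fixed sequences $b_i[k]$, which define admissible nonlinearities. By (2), all agents eventually stay in $\Omega$. Lemma 2 then gives an index $k_1$ such that
$$|p^{\mathsf T}(x_i[k]-z)|\ge w\qquad\text{for all } i \text{ and all } k\ge k_1 .$$

In a second experiment, use the same initial state and nonlinearities, but replace every $f_i$ by $f^1$ at time $k_1h$. By Lemma 1 and induction on $k$, the readings, inputs and states are those of the first experiment.

One trajectory therefore satisfies (2) both for $x^\star=z$ and for $x^\star=z+\rho q$. This forces $\rho\le2\epsilon$, which contradicts $2\epsilon<2\epsilon_0<\rho$. ∎

**Remark 2.** The proof uses that the nonlinearities are chosen in the worst case for a deterministic protocol. We make no claim about randomized protocols facing nonlinearities fixed in advance.

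### 4.2 Convergence Analysis

Let $\tilde\zeta^\nu=\zeta^\nu-\mathbf 1\otimes x^\star$, and let $d^\nu=y^\nu-\zeta^\nu$ be the displacement of the readings from the estimates. We first bound the effect of $d^\nu$ on the optimizer.

**Lemma 3.** *For any sequence $d^\nu$, the recursion (6) satisfies*
$$\|\tilde\zeta^{\nu+1}\|\le c_0+40\sqrt\Gamma\max_{\nu'\le\nu}\|d^{\nu'}\|,\qquad \limsup_\nu\|\tilde\zeta^\nu\|\le40\sqrt\Gamma\,\limsup_\nu\|d^\nu\|,$$
*where $c_0$ depends only on the initial state and the problem data.*

*Proof.* Let $\mathcal L=(L\otimes I)/\lambda_N$, so that $0\preceq\mathcal L\preceq I$. Write $\nabla f$ for the stacked gradient, drop the epoch index, and put
$$\tilde y=\tilde\zeta+d,\qquad \tilde v=v-\tfrac1\ell\nabla f(\mathbf 1\otimes x^\star),\qquad g=\tfrac1\ell\big(\nabla f(y)-\nabla f(\mathbf 1\otimes x^\star)\big).$$
The blocks of $\tilde v$ sum to zero, so $\tilde v\in\operatorname{im}\mathcal L$. With $\psi=\tilde v-\mathcal L\tilde y-g$, the recursion reads
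$$\tilde\zeta^+=\tilde\zeta+\tau\psi,\qquad \tilde v^+=\tilde v-\tau\mathcal L\tilde y .$$

Set $Q=\tilde y^{\mathsf T}\mathcal L\tilde y$, $G=\tilde y^{\mathsf T}g$ and $E=Q+G+\|\tilde v\|^2$. We have $Q\ge\|\mathcal L\tilde y\|^2$. Strong convexity gives $G\ge\|\tilde y\|^2/\kappa$, and cocoercivity of the gradient [12, Theorem 2.1.5] gives $G\ge\|g\|^2$. In particular,
$$\|\tilde v\|+\|\mathcal L\tilde y\|+\|g\|\le\sqrt{3E}.$$

Let $\mathcal L^\dagger$ be the pseudoinverse, and consider
$$V=\|\tilde\zeta\|^2+\tilde v^{\mathsf T}\mathcal L^\dagger\tilde v-\tfrac12\tilde v^{\mathsf T}\tilde\zeta .$$
Using $\|\tilde\zeta\|^2\le2\kappa G+2\|d\|^2$, we obtain
$$\tfrac34\big(\|\tilde\zeta\|^2+\|\tilde v\|^2\big)\le V\le\tfrac54\Big(\|\tilde\zeta\|^2+\frac{\lambda_N}{\lambda_2}\|\tilde v\|^2\Big)\le\tfrac52\Gamma\big(E+\|d\|^2\big). \tag{8}$$

Since $\tilde v^{\mathsf T}\mathcal L^\dagger\mathcal L\tilde y=\tilde v^{\mathsf T}\tilde y$, expanding gives $V^+-V=\tau T_1+\tau^2T_2$, where
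$$\begin{aligned}
T_1&=-\tfrac32Q-2G-\tfrac12\|\tilde v\|^2+\tfrac12\tilde v^{\mathsf T}(\mathcal L\tilde y+g)-2d^{\mathsf T}\big(\tilde v-\tfrac34\mathcal L\tilde y-g\big),\\
T_2&=\|\psi\|^2+Q+\tfrac12\psi^{\mathsf T}\mathcal L\tilde y\ \le\ 5E .
\end{aligned}$$
The fourth term of $T_1$ is at most $\frac14\|\tilde v\|^2+\frac12(Q+G)$. Hence
$$T_1\le-\tfrac14E+2\sqrt{3E}\,\|d\|\le-\tfrac16E+36\|d\|^2 .$$

With $\tau=1/60$, we get $V^+-V\le\tau(-E/12+36\|d\|^2)$. By (8),
$$V^+\le\Big(1-\frac{\tau}{30\Gamma}\Big)V+37\tau\|d\|^2 .$$
Both claims follow from this inequality and (8), because $\frac43\cdot30\cdot37<40^2$. ∎

For the tracking loop, define
$$c_1=\|B_1\|\,\|B_1^{-1}\|,\qquad a_1=\|B_1^{-1}AB_1\|,\qquad \delta_h=(1+\delta)e^{2a_1h}-1,\qquad C_1=\frac{3c_1\delta_h}{1-\delta_h}.$$

**Theorem 2.** *Suppose that*
$$\delta_h<1,\qquad \theta:=e^{ah(M+1)}\le\tfrac32,\qquad 80\,C_1\sqrt{N\Gamma}\,\delta_h^M\le1 .$$
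*Then the protocol (4)–(6) keeps all signals bounded and achieves the tolerance*
$$\epsilon=\theta hD\Big(M+1+\sqrt N\,(1+2C_1)\Big).$$

*Proof.* The constraint $\sum_iv_i^\nu=0$ is preserved whatever the objectives are. After a change of objectives we can therefore restart the analysis at the next epoch, so it suffices to treat fixed objectives and an arbitrary initial state.

We use the norm $|y|=\|B_1\|\,\|B_1^{-1}y\|$, which satisfies $\|y\|\le|y|\le c_1\|y\|$. The induced norm of a matrix $X$ is $|X|=\|B_1^{-1}XB_1\|$.

*Step 1: one sampling interval.* Put
$$e_i[k]=x_i[k]-r_i[k],\qquad \varphi_i[k]=r_i[k]-F^{-1}r_i[k+1],$$
so that $r_i[k+1]-Fx_i[k]=-F(e_i[k]+\varphi_i[k])$. By Assumption 2 and (5),
$$B_0\phi_i(u_i,t)=-\tfrac1hB_1\big(I+\Delta_i(t)\big)B_1^{-1}F\big(e_i[k]+\varphi_i[k]\big),$$
where $\Delta_i(t)$ is diagonal and $\|\Delta_i(t)\|\le\delta$. For $\sigma\in[0,1]$, variation of constants gives
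$$x_i(kh+\sigma h)=e^{A\sigma h}\big((1-\sigma)x_i[k]+\sigma F^{-1}r_i[k+1]\big)-R_i(\sigma)\big(e_i[k]+\varphi_i[k]\big), \tag{9}$$
with
$$R_i(\sigma)=\frac1h\int_0^{\sigma h}\Big(e^{A(\sigma h-t)}B_1\big(I+\Delta_i(kh+t)\big)B_1^{-1}F-e^{A\sigma h}\Big)dt .$$
The integrand has induced norm at most $(e^{2a_1h}-1)+\delta e^{2a_1h}=\delta_h$. Hence $|R_i(\sigma)|\le\sigma\delta_h$. Taking $\sigma=1$ in (9) yields
$$|e_i[k+1]|\le\delta_h\big(|e_i[k]|+|\varphi_i[k]|\big). \tag{10}$$

*Step 2: the forcing term.* Let $j=j_i(k)$ and $j'=j_i(k+1)$, and let $\nu$ and $\nu'$ be the epochs of $k$ and $k+1$. Then $|j-j'|\le1$ and
$$\varphi_i[k]=(F^{-j}-F^{-j'-1})x^\star+F^{-j}\tilde\zeta_i^\nu-F^{-j'-1}\tilde\zeta_i^{\nu'} .$$
For $|t|,|t'|\le(M+1)h$ we have $\|e^{At}\|\le\theta$ and $\|(e^{At}-e^{At'})x^\star\|\le\theta|t-t'|D$. Consequently,
$$|\varphi_i[k]|\le3c_1\big(hD+\max\{\|\tilde\zeta^\nu\|,\|\tilde\zeta^{\nu'}\|\}\big). \tag{11}$$

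During a coast, that is, for $k_i^\nu-M\le k<k_i^\nu$, we have $\varphi_i[k]=0$. Since $d_i^\nu=e_i[k_i^\nu]$, inequality (10) gives
$$\|d_i^\nu\|\le\delta_h^M\,|e_i[k_i^\nu-M]|. \tag{12}$$

*Step 3: the small-gain argument.* Let $Z_\nu=\max_{\nu'\le\nu}\|\tilde\zeta^{\nu'}\|$. By (10) and (11),
$$|e_i[k]|\le|e_i[0]|+C_1(hD+Z_\nu)\qquad\text{for }k\le(\nu+1)P .$$
Combining this with (12), Lemma 3 and the hypothesis on $M$, we obtain
$$\|\tilde\zeta^{\nu+1}\|\le\text{const}+\tfrac12(hD+Z_\nu).$$
So $\tilde\zeta^\nu$ is bounded. It follows that $e_i$, $\varphi_i$ and $d^\nu$ are bounded, and hence so are the inputs, the states and, by the proof of Lemma 3, $v^\nu$.

Let $Z=\limsup_\nu\|\tilde\zeta^\nu\|$. The same inequalities give $\limsup_k|e_i[k]|\le C_1(hD+Z)$ and then $Z\le\frac12(hD+Z)$. Thus
$$Z\le hD,\qquad \limsup_k|e_i[k]|\le2C_1hD,\qquad \limsup_k|\varphi_i[k]|\le6c_1hD . \tag{13}$$

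*Step 4: the tolerance.* With the notation of Step 2, put $X=e^{A(\sigma-j)h}$ and $X'=e^{A(\sigma-1-j')h}$. By (9),
$$\begin{aligned}
x_i(kh+\sigma h)-x^\star={}&\big[(1-\sigma)(X-I)+\sigma(X'-I)\big]x^\star\\
&+\big[(1-\sigma)X\tilde\zeta_i^\nu+\sigma X'\tilde\zeta_i^{\nu'}\big]\\
&+\big[(1-\sigma)e^{A\sigma h}e_i[k]-R_i(\sigma)(e_i[k]+\varphi_i[k])\big].
\end{aligned}$$
We bound the three lines in turn.

- The first has norm at most $\theta hD(1+\max\{j,j'\})$. On each interval, $\max\{j,j'\}$ is nonzero for at most one agent. The stacked norm is therefore at most $\theta hD(\sqrt N+M)$.
- By (13), the second has stacked norm at most $\theta hD$ in the limit superior.
- By (13) and the identity $\delta_h(2C_1+6c_1)=2C_1$, the third has norm at most $2\theta C_1hD$ per agent in the limit superior.

Adding these bounds proves the theorem. ∎

The two bounds combine into our main result.

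**Theorem 3.** *There are positive constants $\kappa_0$, $h_0$ and $C$, depending only on $A,B_0,\alpha,\beta$ and $\mathcal G$, with the following property. For all $D>0$, $\kappa\ge\kappa_0$ and $0<h\le h_0/\ln^2\kappa$,*
$$hD\Big(\frac{\ln\kappa}{2\ln(1/\delta)}-C\ln\ln\kappa\Big)\le\epsilon^\star\le hD\Big(\frac{\ln\kappa}{2\ln(1/\delta)}+C\Big).$$
*The upper bound is achieved by the distributed protocol (4)–(6).*

*Proof.* Write $m_0=\ln\kappa/(2\ln(1/\delta))$. Choose $h_0$ so small that $ahm_0^2\le1/10$.

For the lower bound, take
$$M=\Big\lfloor m_0-\frac{\ln(56m_0)}{\ln(1/\delta)}\Big\rfloor .$$
For large $\kappa$ we have $1\le M\le m_0$ and $\sqrt\kappa\,\delta^M\ge56m_0\ge56M$. Theorem 1 applies and gives $\epsilon^\star\ge hD(M-\frac34)$.

For the upper bound, take $\kappa_0\ge\lambda_N/\lambda_2$, so that $\Gamma=\kappa$. For small $h$ we have $\delta\le\delta_h\le(1+\delta)/2$ and $\ln(1/\delta_h)=\ln(1/\delta)-O(h)$. Hence
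$$M=\Big\lceil\frac{\ln(80C_1\sqrt{N\kappa})}{\ln(1/\delta_h)}\Big\rceil=m_0+O(1),\qquad \theta=1+O(h\ln\kappa).$$
For large $\kappa_0$, the hypotheses of Theorem 2 hold. Its tolerance is $hD\big(m_0+O(1)+O(h\ln^2\kappa)\big)$. ∎

**Remark 3.** The logarithm comes from measuring gradients at the physical states. Suppose instead that the agents can evaluate $\nabla f_i(\zeta_i)$ from a model and exchange $\zeta_i$. We may then take $M=1$, $y^\nu=\zeta^\nu$ and $j_i\equiv0$. The same proof gives $Z=0$ and, for small $h$, a tolerance of at most $\theta hD\sqrt N(1+2C_1)$ for every $\kappa$.

### 4.3 Protocols That Integrate Every Gradient Reading

Along (3) we have $\frac{d}{dt}\sum_i\zeta_i=-\sum_i\nabla f_i(x_i)$. The summed gradient therefore has zero time average whenever $\zeta$ is bounded. Accordingly, we call a sampled protocol *integrating* if
$$\frac1T\sum_{k<T}\sum_i\nabla f_i(x_i[k])\to0\qquad(T\to\infty)$$
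along every closed-loop trajectory with fixed admissible objectives. An Euler discretization of (3) with bounded states is an example.

The following objective turns any fluctuation across a valley into an offset along it.

**Lemma 4.** *Let $\kappa\ge3$ and $z\in\mathbb R^n$, and let $p,q$ be orthonormal. There is $f^\sharp\in\mathcal F_{\mu,\ell}$ with minimizer $z$ such that, for all $x$,*
$$q^{\mathsf T}(x-z)\ge\sqrt{\frac{\kappa-1}8}\;|p^{\mathsf T}(x-z)|+\frac1{2\mu}\,q^{\mathsf T}\nabla f^\sharp(x). \tag{14}$$

*Proof.* Put $s=p^{\mathsf T}(x-z)$, $y=q^{\mathsf T}(x-z)$, $\Lambda=(\ell-\mu)/2$ and $c=\sqrt{\mu/\Lambda}\le1$. Define
$$f^\sharp(x)=\frac\mu2\|x-z\|^2+\frac\Lambda2\Big((s-cy)_+^2+(-s-cy)_+^2\Big).$$
The second term is convex, nonnegative and zero at $z$. Its Hessian is at most $2\Lambda(pp^{\mathsf T}+c^2qq^{\mathsf T})\preceq(\ell-\mu)I$ almost everywhere. So $f^\sharp\in\mathcal F_{\mu,\ell}$, with minimizer $z$. Finally,
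$$q^{\mathsf T}\nabla f^\sharp=\mu y-c\Lambda\big((s-cy)_++(-s-cy)_+\big)\le\mu y-c\Lambda(|s|-cy)=2\mu y-\sqrt{\mu\Lambda}\,|s|,$$
which is (14). ∎

For the gains in (3), define
$$k_\omega=\bar b\Big(\|B_0K_1\|+\frac\ell\omega\|B_0K_3\|+\frac{\omega+\ell}{\omega^2}\|B_0K_4\|\Big).$$
The condition $\omega\ge10(a+2k_\omega)$ holds for all large $\omega$. The least such $\omega$ serves as a bandwidth of the loop.

**Theorem 4.** *Let $\kappa\ge3$. Choose $z$ with $\|Az\|=D$, put $p=Az/D$, and take a unit vector $q\perp p$. Give every agent the objective $f^\sharp$ of Lemma 4, and define*
$$\underline\epsilon(t_0)=D\min\Big\{\frac1{4a},\ \frac{\delta\,t_0\sqrt{N(\kappa-1)}}{12}\Big\}.$$

*(a) If $ah\le1/10$, then for every integrating sampled protocol there are admissible nonlinearities under which*
$$\limsup_{t\to\infty}\|x(t)-\mathbf 1\otimes x^\star\|\ge\underline\epsilon(h).$$

*(b) Consider the continuous-time protocol (3) with arbitrary gains. Let $\omega\ge10(a+2k_\omega)$ and $\phi_i(u,t)=\bar b(1+\delta\sin\omega t)u$. Suppose that the closed-loop solutions with $\sum_iv_i(0)=0$ are uniformly bounded and uniformly ultimately bounded. Then one of them satisfies*
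$$\limsup_{t\to\infty}\|x(t)-\mathbf 1\otimes x^\star\|\ge\underline\epsilon(1/\omega).$$

The boundedness hypothesis in (b) follows from the input-to-state stability proved in [1, Theorem 1] whenever the matrix inequalities there hold.

*Proof.* Write $s(x)=p^{\mathsf T}(x-z)$.

(a) For each agent and each $k$, choose $b\in\{\alpha,\beta\}$ to maximize $|s(x^+(b))|$. If the limit superior is at least $D/(4a)$, we are done. Otherwise, $\|x_i[k]-z\|\le D/(4a)$ for all $i$ and all large $k$. For these $k$ and $0\le t\le h$,
$$p^{\mathsf T}e^{At}Ax_i[k]\ge D-(e^{1/10}-1)D-e^{1/10}D/4\ge D/2 .$$
So $s(Fx_i[k])\ge s(x_i[k])+hD/2$. By (7),
$$|s(x_i[k+1])|+|s(x_i[k])|\ge\delta hD/2 .$$
The lower limit of the time averages of $|s(x_i[k])|$ is therefore at least $\delta hD/4$.

Now average (14) over agents and time. The gradient term tends to zero because the protocol is integrating. Also,
$$\frac1N\sum_iq^{\mathsf T}(x_i-z)\le\frac{\|x-\mathbf 1\otimes z\|}{\sqrt N}.$$
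The claim follows, since $4\sqrt8<12$.

(b) The subspace on which $v=0$ and all agents have equal states is invariant. In the rest of the proof, $x,\zeta,\eta$ denote the common states of one agent. With $U=\bar bB_0(K_1x+K_3\zeta+K_4\eta)$, they satisfy
$$\dot x=Ax+(1+\delta\sin\omega t)U,\qquad \dot\zeta=-\nabla f^\sharp(x),\qquad \dot\eta=x-\zeta .$$
A time-periodic, continuous, locally Lipschitz differential equation on a Euclidean space has a solution of the same period if its solutions are uniformly bounded and uniformly ultimately bounded [13]. Take such a solution, of period $2\pi/\omega$. We may assume that $\|x(t)-z\|\le D/(4a)$ for all $t$, since otherwise we are done.

Let $\langle y\rangle$ be the mean of a signal over a period, and put $\hat y=y-\langle y\rangle$ and $\|y\|_2=\langle\|y\|^2\rangle^{1/2}$. Wirtinger's inequality states that $\|\hat y\|_2\le\|\dot y\|_2/\omega$.

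Periodicity gives $\langle\nabla f^\sharp(x)\rangle=0$ and $\dot\eta=\hat x-\hat\zeta$. Since the mean is the best constant approximation in $\|\cdot\|_2$,
$$\|\dot\zeta\|_2\le\|\nabla f^\sharp(x)-\nabla f^\sharp(\langle x\rangle)\|_2\le\ell\|\hat x\|_2 .$$
Applying Wirtinger's inequality to $\zeta$ and $\eta$ yields $\|\hat U\|_2\le k_\omega\|\hat x\|_2$. Hence $R=A\hat x+(1+\delta\sin\omega t)\hat U$ satisfies
$$\|R\|_2\le(a+2k_\omega)\|\hat x\|_2\le\tfrac1{10}\|\dot x\|_2 .$$

Separating the mean and the oscillating part of the equation for $x$ gives
$$0=A\langle x\rangle+\langle U\rangle+\langle R\rangle,\qquad \dot x=\delta\sin(\omega t)\langle U\rangle+\hat R. \tag{15}$$
The second identity implies
$$\|R\|_2\le\frac{\delta}{9\sqrt2}\|\langle U\rangle\|\le\frac1{12}\|\langle U\rangle\| .$$
Since $\|A\langle x\rangle-Az\|\le D/4$, the first identity then gives
$$\|\langle U\rangle\|\le\tfrac{15}{11}D,\qquad |p^{\mathsf T}\langle U\rangle|\ge\tfrac34D-\tfrac1{12}\|\langle U\rangle\| .$$

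Multiply the second identity in (15) by $p^{\mathsf T}\sin\omega t$, average, and integrate by parts. This yields
$$\begin{aligned}
\omega\langle|s(x)|\rangle&\ge\big|\langle p^{\mathsf T}\dot x\,\sin\omega t\rangle\big|\ge\frac\delta2|p^{\mathsf T}\langle U\rangle|-\frac{\|R\|_2}{\sqrt2}\\
&\ge\frac\delta2\Big(\frac34-\frac7{36}\cdot\frac{15}{11}\Big)D=\frac8{33}\,\delta D .
\end{aligned}$$
Averaging (14) over a period and using $\sqrt8/33>1/12$, we obtain
$$\max_t\|x(t)-z\|\ge\frac{\delta D\sqrt{\kappa-1}}{12\,\omega}.$$
The error of the whole network is $\sqrt N$ times that of one agent. ∎

**Remark 4.** Theorem 4 uses one fixed objective and does not need the recovery requirement of Section 2.3. In part (b), the nonlinearity is the sinusoidal gain of the example in [1], run at the frequency $\omega$.

## 5. Numerical Example

We evaluate the bounds for the agent model of [1]. No simulation is involved. The data are
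$$A=\begin{bmatrix}0.2&0.6\\-0.6&0\end{bmatrix},\qquad B_0=\begin{bmatrix}1&5\\2&3\end{bmatrix},\qquad [\alpha,\beta]=[0.6,\,1],\qquad N=5 .$$
Here $\delta=1/4$, so the leading term in Theorem 3 is $hD\log_{16}\kappa$. Also $c_1\approx5.386$, and $C_1\to c_1$ as $h\to0$.

The table gives the bounds on $\epsilon/(hD)$ in the limit $h\to0$, for any graph with $\lambda_N/\lambda_2\le10^6$.

| $\kappa$ | Every sampled protocol (Theorem 1) | Protocol (4)–(6) (Theorem 2) | Every integrating protocol (Theorem 4(a)) |
|---|---|---|---|
| $10^6$ | $\ge0.75$ | $\le37.4$ | $\ge46.5$ |
| $10^8$ | $\ge1.75$ | $\le39.4$ | $\ge465$ |
| $10^{12}$ | $\ge4.75$ | $\le42.4$ | $\ge46584$ |

We have not optimized the constants, and the bounds of Theorems 1 and 2 agree only asymptotically. The objectives in [1] are quadratic with $\kappa=1.1$, so the effects studied here are not visible in that example.

## 6. Concluding Remarks

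We have determined, with its leading constant, the best tolerance of deterministic sampled protocols that measure gradients at the physical states and recover from a change of objectives. For large $\kappa$ and fast sampling, it equals the distance drifted in about $\ln\kappa/(2\ln(1/\delta))$ samples. Protocols that integrate every reading pay order $\sqrt\kappa$ instead, until their tolerance reaches $D/(4\|A\|)$. The continuous-time protocol of [1] obeys the same bound in terms of its bandwidth.

Three questions remain open: the additive $\ln\ln\kappa$ gap in Theorem 3, the optimal tolerance of randomized protocols, and that of general protocols with continuous gradient measurements and a limited reaction speed.

## References

[1] T. Namba, Robust distributed sub-optimal coordination of linear agents with uncertain input nonlinearities, arXiv:2604.17934 (2026).

[2] Y. Tang, X. Wang, Optimal output consensus for nonlinear multi-agent systems with both static and dynamic uncertainties, arXiv:2001.00715 (2020).

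[3] T. Liu, Z. Qin, Y. Hong, Z.-P. Jiang, Distributed optimization of nonlinear multiagent systems: a small-gain approach, IEEE Transactions on Automatic Control 67 (2022).

[4] W. He, L. Wang, J. Fang, Z.-G. Wu, H. Su, Optimal steady-state regulation of nonlinear systems: a feedback optimization approach, arXiv:2610.34360 (2026).

[5] G. Belgioioso, D. Liao-McPherson, M. Hudoba de Badyn, S. Bolognani, J. Lygeros, F. Dörfler, Sampled-data online feedback equilibrium seeking: stability and tracking, arXiv:2103.13988 (2021).

[6] M. Zapf, B. Andritsch, L. Fridman, M. Horn, Implicit discretization of PID-like sliding-mode control with third-order output accuracy, arXiv:2611.17863 (2026).

[7] G. Ranade, A. Sahai, Control capacity, arXiv:1701.04187 (2017).

[8] O. Devolder, F. Glineur, Yu. Nesterov, First-order methods of smooth convex optimization with inexact oracle, Mathematical Programming 146 (2014).

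[9] A. S. Nemirovski, D. B. Yudin, Problem Complexity and Method Efficiency in Optimization, Wiley, 1983.

[10] S. S. Kia, J. Cortés, S. Martínez, Distributed convex optimization via continuous-time coordination algorithms with discrete-time communication, Automatica 55 (2015).

[11] T. Insperger, Act-and-wait concept for continuous-time control systems with feedback delay, IEEE Transactions on Control Systems Technology 14 (2006).

[12] Yu. Nesterov, Introductory Lectures on Convex Optimization, Kluwer, 2004.

[13] T. Yoshizawa, Stability Theory and the Existence of Periodic Solutions and Almost Periodic Solutions, Springer, 1975.
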